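# Training Quantized Nets: The Extra Bits Are Necessary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks deployed with one-bit weights are trained with many more bits per weight. Existing theory explains why particular low-precision methods fail, but leaves open whether a better algorithm could do without the extra bits. We show that, in the gradient oracle model, none can. Consider smooth, strongly convex losses in $d$ dimensions with condition number $\kappa$ and a binary minimizer. A variant of stochastic rounding finds the minimizer in $O(\kappa\log d)$ steps with $\lceil\frac12\log_2\kappa\rceil+3$ bits per weight. Every algorithm that evaluates gradients at weights with at most $\frac12\log_2\kappa-5$ bits needs $e^{\Omega(d/\kappa)}$ steps. We then show that the high-precision buffer of BinaryConnect cannot be replaced. For every $b$, there are convex losses that BinaryConnect minimizes in $O(b^4)$ steps with a buffer of $b+O(\log b)$ bits, while every algorithm storing $b$ bits per weight needs exponentially many steps in $d$. For non-convex losses, an exponential separation holds even when BinaryConnect uses noisy gradients and an arbitrarily small learning rate.

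## 1 Introduction

A binary network takes one bit per weight to store, but the algorithms that find such networks use far more. They either train a high-precision model and quantize it, or accumulate updates in a high-precision buffer, as BinaryConnect (BC) does [2]. Methods such as stochastic rounding (SR) [3], which keep only the quantized weights, perform much worse at very low precision.

Li et al. [1] gave a theoretical account of this gap. They proved that SR and BC converge up to an error floor on convex problems, and that SR fails to concentrate on minimizers as its learning rate shrinks. They concluded that high-precision representations give training an ability that purely quantized methods lack. Their negative result, however, concerns one update rule. A different rule or number format might train a binary model with a constant number of bits per weight.

Ruling this out requires lower bounds for all algorithms. The bounds must also hold when the optimum is itself binary, since otherwise they may only reflect the cost of writing down the answer.

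**Contributions.** We prove such bounds for both uses of precision in training.

- *The forward pass.* For strongly convex losses with a binary minimizer, efficient training in high dimension takes $\frac12\log_2\kappa+O(1)$ bits per weight. Below this threshold it takes exponential time, even with unlimited memory (Theorems 1 and 2). Exact recovery in fixed point takes twice as many bits (Theorem 3).
- *The buffer.* For every $b$, unmodified BC with a buffer of $(1+o(1))b$ bits is exponentially faster, on some convex losses, than every algorithm with $b$ bits of state per weight (Theorem 4).
- *Noisy, non-convex training.* In the small-learning-rate regime studied in [1], BC can be exponentially faster than all algorithms with a prescribed number of bits per weight (Theorem 5).

## 2 Background and Related Work

Later analyses of low-precision training use variance reduction and re-centering [4], or obtain dimension-free bounds and study non-uniform formats [5]. Guarantees for BC and the straight-through estimator are known for particular network models [6, 7]. Several optimizers replace the buffer by momentum or a short accumulator [8, 9, 10]. The negative results of [1, 9, 11] concern specific update rules, and those of [12] restrict the bits in the gradient. We allow exact gradients and arbitrary update rules.

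The closest general lower bounds concern convex optimization with limited memory. Woodworth and Srebro [13] show that accuracy $\varepsilon$ requires $\Omega(d\log(1/\varepsilon))$ bits, because the output needs that many. Memory–query tradeoffs are known for high-accuracy minimization [14, 15] and feasibility [16]. In our problems the exact solution occupies only $d$ bits, and the conditioning can be independent of $d$. Integer convex optimization needs exponentially many queries in general [17], but polynomially many real-valued queries suffice when the unconstrained minimizer is integral [18]. The hardness shown here therefore comes from precision alone. To our knowledge, neither the threshold nor an exponential separation between BC and all low-precision algorithms was known.

We borrow several ideas.

- Pushing weights toward $\pm1$ is the proximal step of ProxQuant [19].
- Hiding a minimizer by concentration of measure is a standard lower-bound technique; see, for example, [20].
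- Our memory bound adapts Cook's blocked-path pebbling argument [21] and the reductions from random oracles to pebbling in [22, 23].
- Siegelmann and Sontag [24] store stacks in the digits of real numbers, and Abbe and Sandon [25] make gradient descent carry out a prescribed computation.
- The oscillation of BC around a rounding threshold is described in [26].

## 3 Training with Limited Precision

We minimize a loss $F:\mathbb R^d\to\mathbb R$. Let $\mathcal F_\kappa$ be the class of $L$-smooth, $(L/\kappa)$-strongly convex losses whose *unconstrained* minimizer $w^\star$ lies in $\{\pm1\}^d$. The constants $L$ and $\kappa$ are known. Our lower bounds take $L=2$, which is only a normalization.

At step $t$, an algorithm chooses a query $x^t$ as a function of its state, receives $F(x^t)$ and $\nabla F(x^t)$ exactly, and computes its next state. Its output is a function of its final state. These maps may be arbitrary measurable functions, and may depend on $t$ and on an unlimited random seed.

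**Forward precision.** An algorithm has forward precision $b$ if each $x^t$ lies in a set of at most $2^{bd}$ points. The set may depend on $t$ and the seed, but not on $F$. This covers fixed point, floating point, vector quantization and random rotations. Learned scales and codebooks count toward the $bd$ bits. Memory is unrestricted.

**Storage precision.** An algorithm has storage precision $b$ if its entire state between steps, including weights and optimizer variables, fits in $bd$ bits. Storage precision $b$ implies forward precision $b$.

**Stochastic Rounding (SR).** Given a grid in $[-1,1]$ containing $\pm1$, the quantizer $Q_s$ first clips each coordinate to $[-1,1]$. It then rounds the coordinates independently, and without bias, to neighboring grid points. With a stochastic gradient $\nabla\tilde f$, SR iterates $w^{t+1}=Q_s(w^t-\alpha\nabla\tilde f(w^t))$.

**BinaryConnect (BC).** BC keeps a buffer $u$ and iterates
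$$u^{t+1}=u^t-\alpha\nabla\tilde f\big(Q(u^t)\big),$$
where $Q$ is either $\operatorname{sign}$ or $Q_s$ with the grid $\{\pm1\}$. Its forward precision is 1, and its storage precision is the word length of the buffer.

**Notation.** We set $\operatorname{sign}(0)=1$. A vector is *accurate* if its signs agree with $w^\star$ in at least $4d/5$ coordinates. Gradients have *variance $\sigma^2$* if, given the past, they are unbiased and $\mathbb E\|\nabla\tilde f-\nabla F\|^2\le\sigma^2$. When the loss is random, probabilities include its draw.

## 4 Analysis of the Forward Precision

All proofs are in the Appendices.

### 4.1 Convergence of Nudged Stochastic Rounding

Call a grid *$\gamma$-fine* if $\operatorname{Var}Q_s(y)\le\gamma(1-|y|)$ for all $y\in[-1,1]$. We nudge each weight outward before rounding it:
$$\tilde Q(p)=Q_s\big(p+\tfrac\gamma2\operatorname{sign}(p)\big).$$
The nudge turns the additive error of rounding into a relative error with respect to both binary values.

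**Lemma 1.** *On a $\gamma$-fine grid, for all $p\in\mathbb R$ and $w\in\{\pm1\}$,*
$$\mathbb E(\tilde Q(p)-w)^2\le(1+4\gamma)(p-w)^2.$$
*The uniform grid of spacing $\Delta$ is $\Delta$-fine. The Chebyshev grid $\{\cos(i\pi/m):0\le i\le m\}$ is $\frac{\pi^4}{8m^2}$-fine.*

**Theorem 1.** *Let $F\in\mathcal F_\kappa$ and $\gamma=1/(4\kappa)$. Use the Chebyshev grid with $2^b$ points, where $b\ge\frac12\log_2\kappa+3$, or a uniform grid with $\Delta\le1/(4\kappa)$. From any grid point, iterate*
$$w^{t+1}=\tilde Q\big(w^t-\tfrac1L\nabla\tilde f(w^t)\big)$$
*with gradients of variance $\sigma^2$. Then*
$$\mathbb P\big(\operatorname{sign}(w^T)\ne w^\star\big)\le\mathbb E\|w^T-w^\star\|^2\le4d\,e^{-T/\kappa}+2\kappa\sigma^2/L^2.$$

This method stores only its quantized weights. It has no quantization floor, and its word length does not depend on $d$.

### 4.2 A Matching Lower Bound for All Algorithms

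**Theorem 2.** *Let $1\le b\le\frac12\log_2\kappa-5$. There is a random $F\in\mathcal F_\kappa$ such that every algorithm with forward precision $b$ and $T$ queries has an accurate output with probability at most*
$$(2T+1)\exp\big(-d/4^{\,b+6}\big).$$

Success with probability $1/2$ thus takes $\Omega(e^{d/(4\kappa)})$ queries. The two theorems together locate the threshold.

**Corollary 1.** *Fix $\varepsilon>0$ and let $\kappa\le d^{1-\varepsilon}$. The least forward precision, and the least storage precision, with which $\mathcal F_\kappa$ can be minimized in $\operatorname{poly}(d)$ queries are both $\frac12\log_2\kappa+O(1)$.*

The proof of Theorem 2 uses a convex loss that looks like a quadratic centered at the wrong point.

**Lemma 2.** *Let $c,w^\star\in\mathbb R^d$, $h>0$ and $v=w^\star-c$. Define*
$$\mathcal H=\big\{x:\ \langle x-c,v\rangle+h\ge\tfrac14\|x-c\|^2\big\}.$$
*There is a $2$-smooth, strongly convex function $F_{c,w^\star,h}$ with minimizer $w^\star$ and condition number at most $4+2\|v\|^2/h$ that equals $\frac12\|x-c\|^2$ outside $\mathcal H$.*

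We take $c$ to be a random real vector and $w^\star$ to be its stochastic rounding to $\{\pm1\}^d$. Then $v$ has mean zero even when $c$ is known, so a query is unlikely to land in $\mathcal H$ unless it is close to $c$. To reach the binary minimizer, an algorithm must first visit a neighborhood that its number format misses.

The choice of grid in Theorem 1 also matters.

**Theorem 3.** *Let $\Delta\le1$ and $\kappa\ge150/\Delta$. There is a random $F\in\mathcal F_\kappa$ such that every algorithm making $T$ queries in $(1+\Delta\mathbb Z)^d$ outputs $w^\star$ with probability at most $(T+2)e^{-d\Delta^2/512}$.*

In high dimension, exact recovery on a uniform grid therefore takes $\log_2\kappa+O(1)$ bits, twice what the Chebyshev grid needs.

## 5 What About the Buffer?

Theorem 2 applies to BC, so a buffer cannot make up for one-bit forward passes on every loss. The remaining question is whether a low-memory method can succeed on all the losses where BC does. Counting query points cannot settle this, since every query of BC fits in $d$ bits.

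### 5.1 Toy Problem

Run BC with $Q=\operatorname{sign}$ and $\alpha=1$ on $f(w)=w^2/2$. If $0<|u|<1$, two steps send $u$ to $u-\operatorname{sign}(u)$ and back to $u$, preserving all its digits. Now let
$$u=\delta(1+2a_1+4a_2+8a_3),\qquad a_i\in\{\pm1\},$$
with $\delta>0$ small. The forward pass sees $a_3$. A small change in the gradient that subtracts $8\delta a_3$ exposes $a_2$. The buffer thus acts as a stack whose top is the binary weight.

We build losses whose gradients push and pop random labels in this way. A new label is revealed only at points that display both the latest label and a much older one. BC retrieves the older label from its buffer. A pebbling argument shows that an algorithm with fewer bits can neither store enough labels nor recompute them.

### 5.2 A Separation for Convex Losses

**Theorem 4.** *For each integer $b\ge2$ there are parameters $B=b+O(\log b)$, $\kappa$ and $\lambda$ for each of two settings:*

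1. *queries lie in $\{\pm1\}^d$, with $\kappa=50$ and $\lambda=O(b^5)$;*
2. *queries are arbitrary real vectors, with $\kappa=O(4^bb^3)$ and $\lambda=8\kappa$.*

*For every $d\ge\lambda$ divisible by $b+2$, there is a random $F\in\mathcal F_\kappa$ with the following properties.*

*(a) Fix any $\alpha>0$ and any $u^0$ with $\|u^0\|_\infty\le2^{2-B}\alpha$. With probability at least $1-e^{-d/\lambda}$, BC with $Q=\operatorname{sign}$ and exact gradients reaches $Q(u^t)=w^\star$ within $4(b+2)^4$ steps. This remains true if each update is perturbed by up to $2^{2-B}\alpha$ per coordinate. A $B$-bit fixed-point buffer suffices.*

*(b) Every algorithm with storage precision $b$ and at most $e^{d/\lambda}$ queries has an accurate output with probability at most $5e^{-d/\lambda}$.*

At every word length, then, $O(\log b)$ additional bits can reduce the training time from exponential in $d$ to independent of $d$. Among methods with binary forward passes, this already happens at condition number 50. In setting 2, the factor $4^b$ in $\kappa$ is necessary by Theorem 1.

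### 5.3 Noisy Gradients and Small Learning Rates

Theorem 4 tolerates only small gradient errors. For non-convex losses, we obtain a separation in which BC averages out noise of any finite variance by lowering its learning rate.

**Theorem 5.** *For each integer $b\ge1$ there are constants $C_b$ and $t_b=O(b^4)$ such that the following holds for every $d\ge C_b$ divisible by $200b+2$. There is a random $C_b$-smooth loss on $[-1,1]^d$, with a unique minimizer $w^\star\in\{\pm1\}^d$, that has these properties.*

*(a) Run BC with $Q=Q_s$, gradients of variance $\sigma^2$, any fixed initialization with $\|u^0\|_\infty\le1/C_b$, and any $0<\alpha\le1/(C_b(d+\sigma^2))$. With probability at least $0.99$, its binary weights equal $w^\star$ after $\lceil t_b/\alpha\rceil$ steps.*

*(b) Every algorithm with storage precision $b$ and at most $e^{d/C_b}$ exact queries in $[-1,1]^d$ has an accurate output with probability at most $e^{-d/C_b}$.*

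Li et al. [1] showed that SR lacks a search ability that BC has. Theorem 5 shows that, in the worst case, no update rule with a fixed number of bits per weight can match BC, even when that rule is given exact gradients.

## 6 Conclusion

Finding a binary model can require arbitrarily many more bits per weight than storing it. For strongly convex losses the requirement is $\frac12\log_2\kappa$, up to an additive constant. Separately, almost every bit in the buffer of BinaryConnect can be indispensable.

These are worst-case results for algorithms that access the loss through values and gradients. The hard losses are constructed for the purpose, those of Section 5 around a trajectory of BC, and the constants are not optimized. The results do not prevent a few bits from sufficing for a particular architecture. They show that a proof of this must use more than convexity, smoothness and the existence of a binary optimum.

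# Appendices

## A Proof of Lemma 1

Take $w=1$; the case $w=-1$ is symmetric. Let $s=\operatorname{sign}(p)$, let $y$ be $p+\gamma s/2$ clipped to $[-1,1]$, and let $z=1-y\in[0,2]$. Then
$$\mathbb E(\tilde Q(p)-1)^2=z^2+\operatorname{Var}Q_s(y)\le z^2+\gamma z.$$
If $z=0$ we are done. Otherwise $y\ge p+\gamma s/2$, so $1-p-z\ge\gamma s/2$ and
$$(1-p)^2\ge z^2+2z(1-p-z)\ge z^2+\gamma sz.$$
Hence $\mathbb E(\tilde Q(p)-1)^2\le(1-p)^2+\gamma z(1-s)$. The last term vanishes if $s=1$. If $s=-1$, it is at most $4\gamma\le4\gamma(1-p)^2$.

Rounding $y$ between neighbors $g\le y\le g'$ has variance $(y-g)(g'-y)$. Both grids are symmetric, so assume $y\ge0$. On the uniform grid this variance is at most $\Delta(1-y)$.

On the Chebyshev grid, write $y=\cos\vartheta$, $g=\cos(\vartheta+t)$ and $g'=\cos(\vartheta-t')$, where $t,t'\ge0$, $t+t'=\pi/m$ and $t'\le\vartheta\le\pi/2$. Since $\sin x\le x$,
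$$(y-g)(g'-y)\le(t\vartheta+t^2/2)\,t'\vartheta\le\vartheta^2(tt'+t^2/2)\le\frac{\pi^2\vartheta^2}{2m^2}.$$
Finally, $\vartheta^2\le\frac{\pi^2}4(1-\cos\vartheta)$ on $[0,\pi/2]$. ∎

## B Proof of Theorem 1

The Chebyshev grid has $m=2^b-1\ge7\sqrt\kappa$, and $\pi^4/392<1/4$. So both grids are $\gamma$-fine. The map $x\mapsto x-\nabla F(x)/L$ fixes $w^\star$ and is $(1-1/\kappa)$-Lipschitz. Applying Lemma 1 to each coordinate, $D_t=\mathbb E\|w^t-w^\star\|^2$ satisfies
$$D_{t+1}\le\Big(1+\frac1\kappa\Big)\Big[\Big(1-\frac1\kappa\Big)^2D_t+\frac{\sigma^2}{L^2}\Big]\le\Big(1-\frac1\kappa\Big)D_t+\frac{2\sigma^2}{L^2}.$$
Iterate from $D_0\le4d$. A wrong sign forces $\|w^T-w^\star\|^2\ge1$, so Markov's inequality gives the probability bound. ∎

## C Proof of Lemma 2

Let $\psi(s)$ equal $0$ for $s\le0$, $s^2/(2h)$ for $0\le s\le h$, and $s-h/2$ for $s\ge h$. Define
$$\ell(y)=\langle y,v\rangle+h-\tfrac14\|y\|^2,\qquad\Psi(y)=\tfrac12\|y\|^2+\psi(\ell(y)).$$
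The gradient $\nabla\Psi(y)=y+\psi'(\ell)(v-y/2)$ is continuous. Off the two spheres $\{\ell=0\}$ and $\{\ell=h\}$,
$$\nabla^2\Psi=\big(1-\tfrac12\psi'(\ell)\big)I+\psi''(\ell)(v-y/2)(v-y/2)^\top.$$
We have $0\le\psi'\le1$ and $\|v-y/2\|^2=\|v\|^2+h-\ell$. Also $\psi''=1/h$ on $(0,h)$ and $\psi''=0$ outside $[0,h]$. Therefore
$$\tfrac12I\preceq\nabla^2\Psi\preceq(2+\|v\|^2/h)I.$$
A line meets the spheres in finitely many points, so $\Psi$ is $\frac12$-strongly convex and $(2+\|v\|^2/h)$-smooth on $\mathbb R^d$.

By the standard duality between smoothness and strong convexity, the conjugate $\Psi^*$ is $2$-smooth and $(2+\|v\|^2/h)^{-1}$-strongly convex, and $\nabla\Psi^*$ is the inverse of $\nabla\Psi$. Set $F_{c,w^\star,h}(x)=\Psi^*(x-c)$.

Since $\ell(0)=h$, we have $\nabla\Psi(0)=v$, so the minimizer is $c+v=w^\star$. If $x\notin\mathcal H$, then $z=x-c$ has $\ell(z)<0$ and $\nabla\Psi(z)=z$. Hence $\Psi^*(z)=\|z\|^2-\Psi(z)=\frac12\|z\|^2$. ∎

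## D Proof of Theorems 2 and 3

Here and in Appendix F, $c\in[-1,1]^d$ and, given $c$, the coordinates of $w^\star$ are independent signs with means $c_i$. If $\|c\|_\infty\le1/2$ and $h\le d/8$, then $\|v\|^2\le9d/4$, and Lemma 2 gives
$$F_{c,w^\star,h}\in\mathcal F_{5d/h}.\tag{1}$$
For fixed $z\ne0$ and $t>0$, Hoeffding's inequality gives
$$\mathbb P(\langle z,v\rangle\ge t\mid c)\le\exp\big(-t^2/(2\|z\|^2)\big).\tag{2}$$

**Lemma 3.** *Let $x$ be independent of $w^\star$ given $c$.*

*(a) $\mathbb P(x\in\mathcal H\text{ and }\|x-c\|^2\ge8h)\le e^{-h/16}$.*

*(b) If $\|c\|_\infty\le1/2$, then $x$ is accurate with probability at most $e^{-d/200}$.*

*(c) Suppose $c$ has density at most $\rho^{-d}$, $x$ lies in a fixed set of at most $2^{bd}$ points, and $h=\rho^2d/(200\cdot4^b)$. Then $\mathbb P(\|x-c\|^2<8h)\le e^{-d/6}$.*

*Proof.* (a) With $z=x-c$, the event implies $\langle z,v\rangle\ge\|z\|^2/8$. By (2), its conditional probability is at most $e^{-\|z\|^2/128}\le e^{-h/16}$.

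(b) Given $c$ and $x$, the signs agree independently, each with probability at most $3/4$. Apply Hoeffding's inequality with deviation $d/20$.

(c) A ball of radius $\sqrt{8h}$ has volume at most $(16\pi eh/d)^{d/2}$. A union bound over the set gives $(16\pi e/200)^{d/2}\le e^{-d/6}$. ∎

For both theorems, fix the seed and run the algorithm on the reference loss $\frac12\|x-c\|^2$. This run is independent of $w^\star$ given $c$. If no query lies in the closed set $\mathcal H$, then by induction it is also the run on $F_{c,w^\star,h}$.

**Theorem 2.** Take $c$ uniform on $[-\frac12,\frac12]^d$, $h=d/(200\cdot4^b)$ and $F=F_{c,w^\star,h}$. By (1), $F\in\mathcal F_\kappa$, since $1000\cdot4^b\le\kappa$. By Lemma 3, the success probability is at most
$$T(e^{-d/6}+e^{-h/16})+e^{-d/200}\le(2T+1)e^{-d/4^{b+6}}.\qquad∎$$

**Theorem 3.** Take $c=(1-\Delta/2)\mathbf 1$ and $h=d\Delta^2/32$. Every allowed query has $\|x-c\|^2\ge d\Delta^2/4=8h$.

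Each $w_i^\star$ equals $-1$ with probability $\Delta/4$. By the Chernoff bound, at most $d\Delta/2$ of them do, except with probability $e^{-d\Delta/12}$. In that case $\|v\|^2\le2d\Delta+d\Delta^2/4$, so $F=F_{c,w^\star,h}$ has condition number at most $20+128/\Delta\le\kappa$. In the exceptional case, set $F(x)=\|x-w^\star\|^2$.

The reference run outputs $w^\star$ with probability at most $(1-\Delta/4)^d$. By Lemma 3(a), the success probability is at most
$$Te^{-d\Delta^2/512}+e^{-d\Delta/12}+e^{-d\Delta/4}\le(T+2)e^{-d\Delta^2/512}.\qquad∎$$

## E A Pebbling Lemma

Theorems 4 and 5 use the same schedule of stack operations. Fix $k\ge3$ and put
$$K=k(k-1),\qquad N=(2k^2+1)K,$$
so that $N+3\le2k^4$. There are $k$ initially empty stacks, numbered modulo $k$. Write $j=qk+i$ with $1\le i\le k$. *Move $j$* pushes the index $j$ onto stack $q$, at height $\operatorname{ht}(j)=i$. If $j>K$, it also pops
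$$\pi(j)=(q-k+1)k+(k+1-i)$$
from stack $q+1$. Thus each group of $k$ moves fills one stack and, once $j>K$, empties the next one from the top down.

The map $\pi$ is a bijection from $\{j>K\}$ onto the positive integers, and $0<j-\pi(j)<k^2$. The *parents* of $j$ are $j-1$ (if $j>1$) and $\pi(j)$ (if $j>K$). Just before move $j$, each parent is on top of its stack.

Attach a *label* $a_l\in\{\pm1\}^n$ to each index $l\le N$. Suppose we are given sets $A_l(x)\subseteq\{\pm1\}^n$ that do not depend on the labels and have size at most $2^{(1-\theta)n}$. A point $x$ *shows* $l$ if $a_l\in A_l(x)$. It *unlocks* $l$ if it shows every parent of $l$.

A loss depending on the labels is *$\theta$-locked* if, for some such sets, its value and gradient at $x$ are determined by $x$, the set of indices shown, and the labels of the indices shown or unlocked.

**Lemma 4.** *Let the labels be independent and uniform. Suppose an algorithm with at most $\theta(K-1)n$ bits of state makes $T$ queries to a $\theta$-locked loss. The probability that some query shows $N$ is at most $(T+1)^{N+1}2^{-\theta n}$.*

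*Proof.* Fix the seed, and suppose $N$ is first shown at time $t^*$. For $t\le t^*$, let $P_t$ be the set of indices that are shown at some time $s\in[t,t^*]$ without being unlocked during $[t,s)$. Then $N\in P_{t^*}$, and for $t<t^*$,
$$P_t=\{\text{shown by }x^t\}\cup\big(P_{t+1}\setminus\{\text{unlocked by }x^t\}\big).\tag{3}$$

*Step 1: either $P_1\ne\emptyset$, or $|P_t|\ge K$ for some $t$.*

A *path* is a sequence $j_0\le K<j_1<\dots<j_m=N$ in which each term is a parent of the next. If $P_1=\emptyset$, some path avoids $P_1$. No path avoids $P_{t^*}$. So for some $t$, a path $\Pi$ avoids $P_t$ while no path avoids $P_{t+1}$.

By (3), no term of $\Pi$ is shown by $x^t$, so no term after the first is unlocked by $x^t$. By (3) again, all terms after the first avoid $P_{t+1}$.

Suppose $|P_{t+1}|<K$. The $K$ *tracks* $i,\pi^{-1}(i),\pi^{-2}(i),\dots$, for $1\le i\le K$, are disjoint. The interval $(K,N]$ splits into $K$ disjoint *windows* of $2k^2$ consecutive integers. Hence some track and some window avoid $P_{t+1}$.

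Tracks and paths advance by less than $k^2$ per step. So this track meets the first half of the window, and $\Pi$ meets the second half. Follow the track into the first half, then consecutive integers up to a term of $\Pi$ in the second half, and then $\Pi$. This path avoids $P_{t+1}$, a contradiction.

*Step 2: large sets $P_t$ are unlikely.*

A *hint* consists of a time $t$, the state at that time, and, for each $l$, the first time in $[t,t^*]$ at which $l$ is shown (or "never"). The entry for $N$ gives $t^*$. Given a hint, we guess all labels by replaying the algorithm from $t$ to $t^*$. At each query $x$:

1. For each unassigned $l$ that the hint says is first shown now, guess $a_l$ uniformly from $A_l(x)$.
2. Find the indices shown by $x$ by testing the assigned labels.
3. For each unassigned index that $x$ unlocks, guess its label uniformly from $\{\pm1\}^n$.
4. Compute the oracle's answer and the next state.

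At the end, guess the remaining labels uniformly. Abort if any step is undefined.

Consider a label vector for which the hint is correct. As long as the guesses match it, the replay matches the true run, because every shown label is assigned by the time of item 2 and the loss is locked. The labels guessed in item 1 are exactly those indexed by $P_t$. So the procedure produces this vector with probability at least $2^{-Nn+\theta|P_t|n}$.

These probabilities sum to at most 1. Hence, for each hint, at most a $2^{-\theta pn}$ fraction of label vectors fit the hint and have $|P_t|\ge p$.

There are at most $(T+1)^N$ hints with $t=1$, since the initial state is fixed. There are at most $T\,2^{\theta(K-1)n}(T+1)^N$ hints in all. Taking $p=1$ and $p=K$ in the two cases of Step 1 bounds the probability by $(1+T)(T+1)^N2^{-\theta n}$. ∎

## F Proof of Theorem 4

**Parameters.** Use the schedule of Appendix E with $k=b+2$. Split the coordinates into $k$ blocks of size $n=d/k$, one per stack. Put
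$$r=\frac{\sqrt n}{6k},\qquad\epsilon=\frac r{216\sqrt d}=\frac1{1296\,k^{3/2}},\qquad\delta=\frac{\epsilon}{2^{k+1}},\qquad B=\Big\lceil\log_2\frac{16k^4}\delta\Big\rceil.$$
Then $B=b+O(\log b)$. The remaining parameters depend on the setting.

- In setting 1, let $h=d/10$, $\kappa=50$ and $\lambda=100k^5$.
- In setting 2, let $h=\epsilon^2d/(50\cdot4^b)$, $\kappa=250\cdot4^b/\epsilon^2$ and $\lambda=8\kappa$.

In both, $\kappa=5d/h$, $\lambda\ge100k^5$, $h\le d/10$ and $h/16\ge2d/\lambda$.

**The loss.** Draw the $c_i$ independently and uniformly from $[-2\epsilon,-\epsilon]\cup[\epsilon,2\epsilon]$, and draw $w^\star$ as in Appendix D. Independently draw uniform labels, and regard $a_l$ as a vector supported on the block of its stack. Define $U_0=2c$, $U_{N+1}=\delta w^\star$, and
$$U_j=\delta\Big(\operatorname{sign}(c)+\sum_{l\text{ stored after move }j}2^{\operatorname{ht}(l)}a_l\Big),\qquad1\le j\le N.$$
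Every coordinate of every $U_j$ has magnitude at least $\delta$. Also $\|U_0\|_\infty\le4\epsilon$, and $\|U_j\|_\infty\le\epsilon$ for $j\ge1$.

For $0\le j\le N$ let $s_j=\operatorname{sign}(U_j)$. On each block, $s_j$ is the top label after move $j$, or $\operatorname{sign}(c)$ if the stack is empty. Define
$$g_j=2c+U_j-U_{j+1},\qquad\beta_j(x)=\langle g_j,x+s_j\rangle\Big(1-\frac{\|x+s_j\|^2}{r^2}\Big)_+^2.$$
The function $\beta_j$ is $C^1$, is supported on the closed ball $\mathcal B_j$ of radius $r$ around $-s_j$, and has $\nabla\beta_j(-s_j)=g_j$. Inside the ball, with $\xi=(x+s_j)/r$ and $q=1-\|\xi\|^2$,
$$r\,\nabla^2\beta_j=-4q\big(g_j\xi^\top+\xi g_j^\top+\langle g_j,\xi\rangle I\big)+8\langle g_j,\xi\rangle\xi\xi^\top.$$
Since $\|g_j\|_\infty\le9\epsilon$, the gradient $\nabla\beta_j$ is Lipschitz with constant $12\|g_j\|/r\le1/2$.

Let $\mathcal E$ be the event that, for all distinct $i,j\in\{0,\dots,N\}$ and both signs,
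$$\|s_j\pm s_i\|^2\ge n,\qquad\langle\pm s_j-c,v\rangle\le d/20.$$
Set $F=F_{c,w^\star,h}+\sum_{j=0}^N\beta_j$ on $\mathcal E$, and $F=F_{c,w^\star,h}$ otherwise.

Let $\mathcal E'\subseteq\mathcal E$ be the same event with the additional vector $s_{-1}=\operatorname{sign}(u^0)$ included. For $i<j$, one block of $s_j$ is uniform and independent of $s_i$: the block of $a_j$ if $j\ge1$, and any block if $j=0$. Hoeffding's inequality and (2) give
$$1-\mathbb P(\mathcal E')\le(N+2)^2e^{-n/8}+2(N+2)e^{-d/1000}\le e^{-d/\lambda},$$
where we used $d\ge\lambda\ge100k^5$.

**The loss lies in $\mathcal F_\kappa$.** Off $\mathcal E$ this follows from (1). On $\mathcal E$ the balls $\mathcal B_j$ are disjoint, because $\sqrt n>2r$.

Let $x$ be within distance $r$ of some $\pm s_j$. Since $r\le\sqrt d/31$ and $\|v\|\le1.01\sqrt d$,
$$\langle x-c,v\rangle+h\le\frac d{20}+r\|v\|+\frac d{10}\le\frac d5,\qquad\frac14\|x-c\|^2\ge\frac{0.95^2d}4>\frac d5.$$
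So the balls $\mathcal B_j$ and the points $s_j$ lie outside $\mathcal H$. On $\mathcal E'$ the same holds for $\pm s_{-1}$.

Near any point of a ball $\mathcal B_j$, the loss equals $\frac12\|x-c\|^2+\beta_j$, which is $\frac12$-strongly convex and $\frac32$-smooth. Near any other point it equals $F_{c,w^\star,h}$. Thus $F-\|x\|^2/\kappa$ and $\|x\|^2-F$ are locally convex, hence convex. Finally $w^\star\in\mathcal H$, so it lies in no ball and $\nabla F(w^\star)=0$.

**Part (a).** Dividing the buffer by $\alpha$, we may take $\alpha=1$. On $\mathcal E'$,
$$\nabla F(\pm s_{-1})=\pm s_{-1}-c,\qquad\nabla F(s_j)=s_j-c,\qquad\nabla F(-s_j)=-s_j-c+g_j$$
for $0\le j\le N$. We claim that, up to the sum of $u^0$ and the perturbations so far, the buffer passes through
$$0\ \to\ c-s_{-1}\ \to\ U_0,\qquad\text{and then}\qquad U_j\ \to\ U_j+c-s_j\ \to\ U_j+2c-g_j=U_{j+1}.$$
Through step $2N+4$, that sum has sup norm at most $(2N+5)2^{2-B}<\delta$. So the signs at the listed points are $s_{-1},-s_{-1},s_0,-s_0,s_1,\dots$, and the claim follows by induction from the gradients above.

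At step $2N+4<4k^4$ the sign is $\operatorname{sign}(U_{N+1})=w^\star$, where the gradient vanishes. The buffer stays in $[-1.1,1.1]^d$. Rounding it to multiples of $2^{2-B}$ is an allowed perturbation and needs at most $B$ bits per weight.

**Part (b).** Fix the seed and run the algorithm on the reference loss
$$F^0(x)=\tfrac12\|x-c\|^2+\sum_{j=0}^{N-1}\beta_j(x).$$
This run is independent of $w^\star$ given $c$. On $\mathcal E$, it equals the run on $F$ unless some query lies in $\mathcal H\cup\mathcal B_N$.

We check that, for fixed $c$, the loss $F^0$ is $\theta$-locked with $\theta=1-\frac1{2k}$. Let $A_l(x)$ be the set of sign vectors within distance $r$ of the restriction of $-x$ to the block of $l$. On that block, each such vector differs from $-\operatorname{sign}(x)$ in at most $r^2=\rho^2n$ places, where $\rho=1/(6k)$. Therefore
$$|A_l(x)|\le(e/\rho^2)^{\rho^2n}\le e^{2\rho n}\le2^{n/(2k)}.$$
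A point of $\mathcal B_j$ shows every index on top of a stack after move $j$. So if $x$ does not show all these indices, $\beta_j$ vanishes near $x$. If it does show them, it unlocks $j+1$. For $j<N$, the function $\beta_j$ is determined by $c$, those top labels and $a_{j+1}$, since the label popped in move $j+1$ is one of the top labels. Hence $F^0$ is locked.

The state has $bd=k(k-2)n\le\theta(K-1)n$ bits, and $T+1\le e^{2d/\lambda}$. A query in $\mathcal B_N$ shows $N$. By Lemma 4, such a query occurs with probability at most
$$e^{4k^4d/\lambda}\,2^{-\theta n}\le e^{n/25}\,2^{-5n/6}\le e^{-d/\lambda}.$$

In setting 1, every query has $\|x-c\|^2\ge(1-2\epsilon)^2d\ge8h$. In setting 2, each query takes at most $2^{bd}$ values. By Lemma 3(c), with density bound $(2\epsilon)^{-d}$, all queries then satisfy $\|x-c\|^2\ge8h$ except with probability $Te^{-d/6}$. Adding the failure of $\mathcal E$ and the events of Lemma 3(a) and (b), the success probability is at most
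$$2e^{-d/\lambda}+Te^{-d/6}+Te^{-h/16}+e^{-d/200}\le5e^{-d/\lambda}.\qquad∎$$

## G Proof of Theorem 5

Throughout, $C$ denotes constants that depend only on $b$. Use the schedule of Appendix E with $k=200b$ and uniform labels. Split the coordinates into $k+2$ blocks $x_{[i]}$ of size $n$: the $k$ stacks, a *discard* block and a *clock* block. Let $w^\star$ equal $\mathbf 1$ on the clock and $a_N$ on every other block.

**The intended trajectory.** Here, pushing $a$ onto a block maps its content $u$ to $(u+a)/2$, and popping $a$ is the inverse map. A *guard* is a pair consisting of a block and an index. We carry out move $j$ by the following operations.

1. Push $a_j$ onto its stack, guarded by each parent of $j$ in its stack.
2. If $j>K$, push $a_{\pi(j)}$ onto the discard block, guarded by $\pi(j)$ in its stack.
3. If $j>K$, pop $a_{\pi(j)}$ from its stack, guarded by $\pi(j)$ in the discard block.

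There are $M\le3N$ operations. Let operation $m$ act on block $i_m$ with label $a_{l_m}$, and put $\nu_m=1$ for a push and $\nu_m=-1$ for a pop. Let $S=M+2$. Fix a smooth $\chi\ge0$ supported in $[-1,0]$ with integral $\ln2$.

Define $\bar u(t)$ for $0\le t\le M+1$ as follows. It starts at $0$, and its clock block is $(t/S)\mathbf 1$. During $[m-1,m]$,
$$\frac d{dt}\bar u_{[i_m]}=\nu_m\,\chi(t-m)\,\big(a_{l_m}-\bar u_{[i_m]}\big).$$
Non-clock blocks are otherwise constant. This flow halves or doubles $a_{l_m}-\bar u_{[i_m]}$, so it performs operation $m$. A pop retraces the segment traversed by the corresponding push.

Each non-clock block therefore has the form $\bar u_{[i]}(t)=\sum_l\bar y_{il}(t)a_l$. The coefficients are nonnegative, sum to at most 1, and depend on neither $n$ nor the labels. Between operations, a top label has coefficient $1/2$. So every guard $(i,l)$ of an operation has $\bar y_{il}\ge1/4$ throughout that operation.

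**The loss.** Put $y_{il}(x)=\langle a_l,x_{[i]}\rangle/n$ for the non-clock blocks. Let $y_*=y_{iN}$ for the stack $i$ that receives $N$, and let $\tau(x)$ be $S$ times the mean of the clock block.

Fix a smooth nondecreasing $\omega$ that equals $0$ on $(-\infty,\frac18]$ and $1$ on $[\frac14,\infty)$. Let $\Gamma_m$ be the product of $\omega(y_{il})$ over the guards of operation $m$. Define
$$F(x)=\sum_{m=1}^M\frac{\nu_m}2\chi(\tau-m)\,\Gamma_m\,\|x_{[i_m]}-a_{l_m}\|^2-n\phi(\tau)-\Lambda\,\omega(\tau-M-1)\,\omega(y_*)\big(\langle w^\star,x\rangle+d\big),$$
where $\phi(0)=0$ and
$$\phi'(t)=S^{-2}+\sum_m\nu_m\chi'(t-m)\big(1-\bar y_{i_ml_m}(t)\big).$$
The last sum is zero outside $[0,M]$. The first two terms of $F$ together have magnitude at most $Cd$ on the cube. Choose $\Lambda\ge1$ larger than this $C$.

If $\tau(x)<M$, the last term of $F$ vanishes and $F(x)\ge-Cd>F(w^\star)$. If $\tau(x)\ge M$, the sum over $m$ vanishes. Each of $\phi(\tau)$, $\omega(\tau-M-1)$, $\omega(y_*)$ and $\langle w^\star,x\rangle+d$ is then maximized at $w^\star$, the last uniquely. So $w^\star$ is the unique minimizer on the cube.

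The function $F/n$ is a fixed smooth function of $\tau$, the $y_{il}$ and the numbers $\|x_{[i]}\|^2/n$. On the cube, these statistics are bounded, with gradients of norm at most $C/\sqrt n$ and Hessians of norm at most $2/n$. Hence $F$ is $C$-smooth.

**Part (a).** Let $Y(x)$ collect $\tau(x)$ and the $y_{il}(x)$. At a binary point, $\frac12\|x_{[i]}-a_l\|^2=n(1-y_{il})$. Differentiating $F$ and then making this substitution gives $\nabla F(x)=G(Y(x),x)$ at binary points. Each coordinate of $G(Y,x)$ is an affine function of the same coordinate of $x$, with coefficients that are bounded by $C$ and $C$-Lipschitz in $Y$.

Let $[u]$ denote $u$ clipped to the cube, and put $W(u)=G(Y([u]),[u])$. This field is bounded by $C$ and $C$-Lipschitz in the sup norm. We have $\mathbb EQ_s(u)=[u]$, and each entry of $Y(Q_s(u))$ has variance at most $C/n$. Hence
$$\|\mathbb E\nabla F(Q_s(u))-W(u)\|_\infty\le C/\sqrt n.$$

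Set $t_b=M+6$ and
$$\zeta=\|u^0\|_\infty+n^{-1/2}+\sqrt{\alpha(d+\sigma^2)}.$$
Taking $C_b$ large makes $\zeta$ as small as needed, and $\alpha\le\zeta$. The centered updates are martingale differences with second moments at most $C\alpha^2(d+\sigma^2)$. By Doob's inequality, with probability at least $0.995$,
$$\Big\|u^t+\alpha\sum_{s<t}W(u^s)\Big\|_\infty\le C\zeta\qquad\text{for all }t\le\lceil t_b/\alpha\rceil.\tag{4}$$
By Chebyshev's inequality, with probability at least $0.995$ we also have $|\langle a_l,a_{l'}\rangle|\le C\sqrt n$ for all $l\ne l'$. Assume both events.

For $t\le M+1$, evaluate $G$ at $x=\bar u(t)$ with the intended statistics $\tau=t$ and $y_{il}=\bar y_{il}(t)$. The guards of the current operation have $\omega=1$ and $\omega'=0$. The other operations and the last term of $F$ contribute nothing. By the choice of $\phi$, each clock coordinate of $G$ equals $-1/S$. Thus $G=-\frac d{dt}\bar u(t)$.

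The actual statistics $Y(\bar u(t))$ are within $C/\sqrt n$ of the intended ones, so $\|\frac d{dt}\bar u+W(\bar u)\|_\infty\le C/\sqrt n$. With (4), the discrete Grönwall inequality gives
$$\|u^t-\bar u(\alpha t)\|_\infty\le C\zeta\qquad\text{for }\alpha t\le M+1.$$
At the end of this period, $\tau([u])$ and $y_*([u])$ are within $C\zeta$ of $M+1$ and $1/2$.

Now consider the region where $\tau([u])\ge M$ and $y_*([u])\ge1/4$. There the drift $-w_i^\star W_i(u)$ is:

- nonnegative for every coordinate;
- at least $1/S$ for the clock coordinates;
- at least $\Lambda\ge1$ for every coordinate, once $\tau([u])\ge M+\frac54$.

By (4), no $w_i^\star u_i$ drops by more than $C\zeta$ up to and including a first exit from the region. Both $\tau([u])$ and $y_*([u])$ are nondecreasing Lipschitz functions of these products. So for small $\zeta$ there is no exit.

From time $\alpha t\ge M+3$ on, every clock coordinate is at least $(M+3)/S-C\zeta\ge1$, and thus $\tau([u])=S$. Three time units later, every other coordinate satisfies $w_i^\star u_i\ge-1+3-C\zeta\ge1$. Hence $Q_s(u)=w^\star$ at step $\lceil t_b/\alpha\rceil$.

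**Part (b).** For $x\in[-1,1]^d$, let $A_l(x)$ be the set of $a\in\{\pm1\}^n$ with $\langle a,x_{[i]}\rangle\ge n/8$ for some non-clock block $i$. By Hoeffding's inequality, for large $n$,
$$|A_l(x)|\le(k+1)e^{-n/128}\,2^n\le2^{0.99n}.$$
The $m$-th term of $F$ vanishes near $x$ unless $x$ shows the indices of all its guards. In that case $l_m$ is shown or unlocked. The last term involves only $a_N$, and vanishes near $x$ unless $N$ is shown. The function $\phi$ does not depend on the labels. So $F$ is $\frac1{100}$-locked.

Treat the sign of the output as one more query. If it is accurate, its inner product with $w^\star$ is at least $\frac35(k+2)n$. The clock contributes at most $n$, so some other block contributes at least $n/8$, and this query shows $N$.

The state has $b(k+2)n\le(K-1)n/100$ bits. By Lemma 4, the success probability is at most $(T+2)^{N+1}2^{-n/100}$. This is at most $e^{-d/C_b}$ when $T\le e^{d/C_b}$, $d\ge C_b$ and $C_b$ is large enough. ∎
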